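# Robust nonlinear MPC from incremental stabilizability alone: polynomial time down to Hölder exponent 1/2, NP-hard below

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint-tightening model predictive control (MPC) scheme can be proved recursively feasible from the mere existence of a response that returns the system to its previous plan. We determine when the next feasible plan can also be computed efficiently. Suppose that, along every admissible and slightly perturbed trajectory, a small state error $d$ can be removed with a deviation of at most $C\rho^k\|d\|^\alpha$ after $k$ steps. The controller knows the model, these bounds and one feasible initial plan, but no feedback or Lyapunov function. For $\alpha=1$ and a Lipschitz Jacobian, a fixed number of gradient steps per sample preserves feasibility with the ideal tube, up to an arbitrarily small addition to the disturbance bound. For $1/2\le\alpha\le1$, a Lipschitz second derivative and a small disturbance bound $\bar w$, a fixed number of trust-region steps gives a tube of order $\bar w^\alpha$. This case includes the unicycle at standstill. Both iteration counts depend on the stabilizability and smoothness constants, but not on the dimension or the horizon. For every rational $\alpha<1/2$, achieving a tube of order $\bar w^\alpha$ up to polynomial factors is NP-hard, even for linear dynamics with a polynomial input map.

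## I. Introduction

### Motivation

The robust MPC framework of Köhler, Soloperto, Müller and Allgöwer [1] has an unusual feature. The incremental Lyapunov function and the stabilizing feedback $\kappa$ occur only in the proof. The online problem contains a few constants and one scalar tube size. It can therefore be posed for systems whose feedback is unknown or too complex to evaluate.

This leaves a gap between feasibility and computation. The feasible candidate in the proof is generated by $\kappa$. Without $\kappa$, the controller only knows that a nonconvex program has a feasible point. A local solver may miss that point, and then the safety guarantee is lost.

The existence argument also reaches further than the assumption in [1]. It still works if the required response is proportional to a power $\|d\|^\alpha$ of the error. A wheeled robot at rest, for example, needs a manoeuvre of size $\sqrt{\|d\|}$ to correct a lateral error $d$. We ask for which exponents existence can be turned into an efficient controller, and how much of the tube is lost in doing so.

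### Related work

Suboptimal MPC needs only a feasible candidate with sufficient cost decrease [2]. Robust schemes usually obtain this candidate from an explicit feedback, for instance through a contraction metric [3]–[6]. System level synthesis instead optimizes an affine feedback together with bounds on the linearization error [7].

Real-time iterations and continuation methods track a local optimizer [8]–[10]. Their guarantees rest on regularity of that optimizer and on small disturbances. In [11], stationary points of an unconstrained problem are shown to be stabilizing if the linearizations are stabilizable and further matching and weighting conditions hold. Counterexamples there show that stabilizability alone is not enough for such methods. For nonholonomic systems, nominal stability is obtained with tailored stage costs [12].

Our algorithm builds on three classical ideas:

- Moving a trajectory along a homotopy is the continuation method of motion planning [13], [14], which has to avoid singular linearizations.
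- Steering an accumulated error by optimizing one scalar product is due to Blackwell [15] and to Krasovskii and Subbotin [16].
- Negative curvature is exploited through trust-region problems [17], [18].

Our assumption is a form of Hölder metric regularity [19]. Hardness results for nonconvex optimization and control are well known [20], [21]. The additional difficulty here is that the hard system must admit a small response at every operating point and on every scale.

### Contribution

We prove three results.

1. **Exponent 1.** Gradient steps retain the ideal tube up to an arbitrarily small tolerance, for disturbances of any size that the tube admits (Theorem 1). This applies under the stabilizability assumption of [1] if the Jacobian is Lipschitz (Proposition 1).
2. **Exponents in $[1/2,1]$.** If the second derivative is Lipschitz, trust-region steps retain the ideal tube for small disturbances, up to a factor independent of the dimension and of the disturbance size (Theorem 2). The linearization need not be stabilizable.
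3. **Exponents below $1/2$.** Unless P = NP, no polynomial-time controller retains even the order of the tube (Theorem 3). For $\alpha>1/3$ this holds for quadratic models.

The first two results assume a feasible initial plan. They guarantee constraint satisfaction and a cost bound, not optimality. To our knowledge, neither these guarantees nor the threshold have been established before.

Section II states the assumptions. Section III presents the scheme and its analysis. Section IV proves the hardness result, Section V treats the unicycle, and Section VI concludes.

### Notation

The norm $\|\cdot\|$ is Euclidean and $\mathbb B$ is its closed unit ball. For $r=(x,u)$ we write $[r]_x=x$. The *defects* of a sequence $z_0,z_1,\dots\in\mathbb R^{n+m}$ are
$$e_k(z)=f(z_k)-[z_{k+1}]_x .$$
A sequence with zero defects is a *trajectory*.

## II. Problem setup: smoothness and incremental stabilizability

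### A. Setup

We consider the system
$$x_{t+1}=f(x_t,u_t)+d_t,\qquad \|d_t\|\le\hat w(x_t,u_t),\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and the constraint $(x_t,u_t)\in\mathcal Z$, where $\mathcal Z$ is compact. The stage cost $\ell\ge0$ is $L_\ell$-Lipschitz on $\mathcal Z$.

**Assumption 1.** (a) On the convex hull of $\mathcal Z$, the maps $f$ and $Df$ are Lipschitz with constants $L_1,L_2\ge1$.

(b) On the same set, $D^2f$ is Lipschitz with constant $L_3\ge1$.

Part (b) is not needed for Proposition 1 or Theorem 1.

### B. Incremental stabilizability with exponent $\alpha$

**Assumption 2.** There are $\alpha\in(0,1]$, $\rho\in(0,1)$, $\delta_0>0$, $C\ge1$ and a compact convex set $\mathcal K$ with $0\in\mathcal K\subseteq C\mathbb B$ such that the following holds. For every finite sequence $z$ in $\mathcal Z$ with defects of norm at most $\delta_0$, and every $\|d\|\le\delta_0$, there is a sequence $h$ of the same length with
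$$[h_0]_x=d,\qquad e_k(z+h)=e_k(z),\qquad h_k\in\rho^k\|d\|^\alpha\mathcal K .\tag{2}$$

The response $h$ may depend on the whole sequence $z$, discontinuously and in an unknown way. For $\alpha=1$ it is enough to know (2) along exact trajectories.

**Proposition 1.** *Let Assumption 1(a) hold, and suppose that Assumption 2 holds with $\alpha=1$ for trajectories. Let $0<\delta_1\le\delta_0$ satisfy*
$$\rho_1:=\rho+\frac{L_2C^2\delta_1}{1-\rho}<1 .$$
*Then Assumption 2 holds with $\alpha=1$, $\rho_1$, $\delta_1$ and the same $\mathcal K$ on the set*
$$\mathcal Z_1=\Big\{r:\ r+\tfrac{2C\delta_1}{1-\rho}\mathbb B\subseteq\mathcal Z\Big\}.$$

*Proof.* Let $z$ be a sequence in $\mathcal Z_1$ with defects at most $\delta_1$. All points constructed below lie within $2C\delta_1/(1-\rho)$ of the corresponding $z_k$, and hence in $\mathcal Z$.

**Part I.** Shadowing: Remove the defects from the last to the first. To remove $e_i(z)$, apply (2) with $d=e_i(z)$ to the trajectory already constructed on the stages $k>i$. This moves stage $k$ by at most $C\rho^{k-i-1}\delta_1$ and leaves earlier defects unchanged. We obtain a trajectory $\bar z$ with $\|\bar z_k-z_k\|\le C\delta_1/(1-\rho)$.

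**Part II.** Response: Let $\|d\|\le\delta_1$. We construct trajectories $y^i$ on the stages $k\ge i$ with
$$y^i_k-\bar z_k\in\rho^{k-i}\rho_1^i\|d\|\mathcal K,$$
and set $h_i=y^i_i-\bar z_i$. The trajectory $y^0$ is given by (2) applied to $\bar z$ and $d$. Given $y^i$, let
$$d'=\big(f(z_i+h_i)-f(z_i)\big)-\big(f(\bar z_i+h_i)-f(\bar z_i)\big).$$
Then $\|d'\|\le L_2\|z_i-\bar z_i\|\|h_i\|\le(\rho_1-\rho)\rho_1^i\|d\|\le\delta_0$. Apply (2) with $d'$ to the tail of $y^i$ and call the result $y^{i+1}$. The required inclusion follows from convexity of $\mathcal K$. Moreover, $[h_{i+1}]_x=f(z_i+h_i)-f(z_i)$, so the defects of $z$ are preserved. ∎

**Remark 1.** Assumption 2 of [1] implies the hypothesis of Proposition 1. In the notation of that paper, applying $\kappa$ along a trajectory gives (2) with
$$\mathcal K=C\mathbb B,\qquad C^2=c_{\delta,u}(1/c_{\delta,l}+\kappa_{\max}),\qquad \delta_0^2=\delta_{\rm loc}/c_{\delta,u}.$$
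Other sets $\mathcal K$ can encode sharper tightening constants for individual constraints.

## III. Robust MPC framework

### A. Proposed scheme

Choose $\bar w>0$ and a tolerance $\eta\in(0,1)$ with $\eta\bar w\le\delta_0$. The tube parameters $\bar\rho\in(0,1)$ and $\bar{\mathcal K}\subseteq\bar C\mathbb B$, the window length $T$ and the iteration count $J$ are specified in the theorems. Set
$$\bar e_k=\tfrac12\eta\bar w(1+\rho^k)\quad(k<T),\qquad \bar e_k=0\quad(k\ge T).$$

A *plan* at time $t$ consists of points $r_{k|t}\in\mathbb R^{n+m}$ and disturbance bounds $w_{k|t}$, $k\ge0$. Its cost is $V_t=\sum_k\ell(r_{k|t})$. It is *feasible* if, for all $k$,
$$[r_{0|t}]_x=x_t,\qquad s_{0|t}=0,\tag{3a}$$
$$\|e_k(r_{\cdot|t})\|\le\bar e_k,\tag{3b}$$
$$s_{k+1|t}=\bar\rho\,s_{k|t}+w_{k|t}^\alpha,\tag{3c}$$
$$\mathcal T_{k|t}:=r_{k|t}+s_{k|t}\bar{\mathcal K}\subseteq\mathcal Z,\tag{3d}$$
$$\hat w(r)+\eta\bar w\le w_{k|t}\le\bar w\quad\text{for all }r\in\mathcal T_{k|t}.\tag{3e}$$

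For $\alpha=1$ this is the scalar tube of [1], with small defects allowed. We call the choice $\bar\rho=\rho$, $\bar{\mathcal K}=\mathcal K$ the *ideal tube*, since it corresponds to the unknown response (2). As usual, a plan is stored as $N$ stages followed by a terminal controller. The update below changes only the first $T$ stages of the shifted plan.

After applying the input of $r_{0|t}$ and measuring $x_{t+1}$, set
$$z_k=r_{k+1|t},\qquad w=w_{0|t},\qquad d=x_{t+1}-[z_0]_x .$$
For sequences of length $T$, define
$$E(z)=\big(\rho^{-k}e_k(z)\big)_{k=0}^{T-2},\qquad \|h\|_\rho^2=\sum_{k<T}\rho^{-k}\|h_k\|^2 .$$
We also write $G=C/\sqrt{1-\rho}$ and $\varrho=G(w/J)^\alpha$.

The update moves the initial state to the measurement in $J$ equal steps, while trying to keep all defects unchanged. It starts from $z^0=(z_0,\dots,z_{T-1})$ and sets
$$z^{j+1}=z^j+h^j,\qquad \Delta^j=E(z^j)-E(z^0).$$
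Every step satisfies $[h^j_0]_x=d/J$. Subject to this, it is chosen by one of two rules, with derivatives evaluated at $z^j$.

*Gradient rule.* The step $h^j$ minimizes
$$\langle\Delta^j,DE\,h\rangle\quad\text{subject to }h_k\in\rho^k(w/J)\mathcal K,\ k<T.\tag{4}$$

*Trust-region rule.* Let
$$M(h)=\Big\langle\Delta^j,\ DE\,h+\tfrac12D^2E[h,h]\Big\rangle,\qquad \Phi(h)=\frac{\|h\|_\rho^2}{\varrho^2}+\frac{4\|DE\,h\|^2}{L_2^2\varrho^4}.$$
The step $h^j$ is any point with
$$\Phi(h^j)\le4,\qquad M(h^j)\le\min_{\Phi(h)\le2,\ [h_0]_x=d/J}M(h)+\tfrac12L_3\varrho^3\|\Delta^j\|.\tag{5}$$

**Algorithm 1** (online computation).

1. Apply the input of $r_{0|t}$ and measure $x_{t+1}$.
2. Perform $J$ steps of (4) or (5).
3. Set $r_{k|t+1}=z^J_k$ for $k<T$ and $r_{k|t+1}=z_k$ for $k\ge T$. Set $w_{k|t+1}=w_{k+1|t}$.
4. Optionally, replace this plan by any feasible plan of no larger cost, found by any solver in the remaining time.

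### B. Theoretical analysis

We say that Algorithm 1 is *robustly feasible* if, from every feasible initial plan and for all disturbances in (1), the following statements hold.

- All steps exist, all plans are feasible, and $(x_t,u_t)\in\mathcal Z$ for all $t$.
- If step 4 is not used after time $t_0$, then $(x_t,u_t)\in\mathcal T_{t-t_0|t_0}$ for $t\ge t_0$. These sets have radius at most $\bar C\bar w^\alpha/(1-\bar\rho)$.
- The cost satisfies $V_{t+1}\le V_t-\ell(x_t,u_t)+L_\ell\bar C\bar w^\alpha/(1-\bar\rho)$.

**Theorem 1.** *Let Assumptions 1(a) and 2 hold with $\alpha=1$. Choose the ideal tube, $\bar C=C$, and*
$$T=1+\Big\lceil\frac{\ln(2L_1C/\eta)}{1-\rho}\Big\rceil,\qquad J=\Big\lceil\frac{C^2}{(1-\rho)^2}\Big(\frac{64\,TL_1^2}{\eta^2}+\frac{4L_2\bar w}{\eta}\Big)\Big\rceil .$$
*Then Algorithm 1 with the gradient rule is robustly feasible.*

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\alpha\in[1/2,1]$, and let $\bar w\le1$. Choose*
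$$J=\Big\lceil\Big(\frac{6L_2G^2+4L_3G^3}{(1-\rho)\eta}\Big)^2\Big\rceil,\qquad \bar C=2GJ^{1-\alpha},\qquad \bar{\mathcal K}=\bar C\mathbb B,\qquad \bar\rho=\sqrt\rho,$$
$$T=1+\Big\lceil\frac{2\ln(2L_1\bar C\bar w^{\alpha-1}/\eta)}{1-\rho}\Big\rceil .$$
*Then Algorithm 1 with the trust-region rule is robustly feasible.*

The algorithm never finds the response (2). It only has to do as well as that response in the single direction $\Delta^j$. The remaining errors then add in quadrature, as in [15].

**Lemma 1.** *Let $a,b\ge0$ and $\Delta^0=0$. Suppose that, for $j<i$,*
$$\|\Delta^{j+1}-\Delta^j\|\le a,\qquad \langle\Delta^j,\Delta^{j+1}-\Delta^j\rangle\le b\|\Delta^j\|.\tag{6}$$
*Then $\|\Delta^i\|\le a\sqrt i+bi$.*

*Proof.* By (6) and induction,
$$\|\Delta^{j+1}\|^2\le(\|\Delta^j\|+b)^2+a^2\le\big(a\sqrt j+b(j+1)\big)^2+a^2\le\big(a\sqrt{j+1}+b(j+1)\big)^2 .\qquad∎$$

*Proof of Theorems 1 and 2.* Suppose that the plan at time $t$ is feasible, and put $\epsilon=(1-\rho)\eta\bar w/2$. We first show that the update exists and satisfies $\|\Delta^j\|\le\epsilon$ for all $j\le J$. We then deduce the closed-loop properties.

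**Part I.** Comparison step: We have $d=d_t+e_0(r_{\cdot|t})$, so (3b) and (3e) give $\|d\|\le w$. Since $s_{k+1|t}\ge\bar\rho^kw^\alpha$, condition (3d) gives
$$z_k+\bar\rho^kw^\alpha\bar{\mathcal K}\subseteq\mathcal Z .$$
Call $h$ *short* if $h_k\in J^{-1}\bar\rho^kw^\alpha\bar{\mathcal K}$ for all $k<T$. Up to $J$ short steps keep the sequence in these convex sets. In the setting of Theorem 2, every $h$ with $\|h\|_\rho\le2\varrho$ is short, because $\|h_k\|\le\rho^{k/2}\|h\|_\rho$.

We argue by induction. Let $j<J$, let the previous steps be short, and let $\|\Delta^j\|\le\epsilon$. Then
$$\|e_k(z^j)\|\le\bar e_{k+1}+\rho^k\epsilon=\bar e_k\le\delta_0,\qquad k\le T-2.\tag{7}$$
For short $h$, applying Taylor's theorem to each stage and summing gives
$$\|E(z^j+h)-E(z^j)-DE\,h\|\le\tfrac12L_2\|h\|_\rho^2 .\tag{8}$$
Under Assumption 1(b), it also gives
$$\|E(z^j+h)-E(z^j)-DE\,h-\tfrac12D^2E[h,h]\|\le\tfrac16L_3\|h\|_\rho^3 .\tag{9}$$

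Both choices of $J$ satisfy $J\ge1/\eta$, so $\|d\|/J\le\delta_0$. By (7), Assumption 2 applies to $z^j$ and $d/J$. It yields a step $h^*$ with
$$[h_0^*]_x=d/J,\qquad E(z^j+h^*)=E(z^j),\qquad h^*_k\in\rho^k(w/J)^\alpha\mathcal K .$$
In particular, $\|h^*\|_\rho\le\varrho$ and $h^*$ is short. Hence (8) gives
$$\|DE\,h^*\|\le\tfrac12L_2\varrho^2.\tag{10}$$
By Lemma 1, it remains to show that $h^j$ exists, is short, and satisfies (6) with constants for which $a\sqrt J+bJ\le\epsilon$.

**Part II.** Gradient rule: The feasible set of (4) is compact and contains $h^*$. Its elements are short and satisfy $\|h\|_\rho\le\varrho$. Optimality of $h^j$, together with (8) and (10), gives the second inequality in (6) with $b=L_2\varrho^2$.

Each block of $\Delta^{j+1}-\Delta^j$ has norm at most $(L_1+\rho)Cw/J$. The first inequality therefore holds with $a=2\sqrt T L_1C\bar w/J$. By the choice of $J$,
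$$a\sqrt J=2L_1C\bar w\sqrt{T/J}\le\epsilon/2,\qquad bJ\le L_2G^2\bar w^2/J\le\epsilon/2 .$$

**Part III.** Trust-region rule: By (10), $\Phi(h^*)\le2$, so a step satisfying (5) exists. The bound $\Phi(h^j)\le4$ gives $\|h^j\|_\rho\le2\varrho$ and $\|DE\,h^j\|\le L_2\varrho^2$. Thus $h^j$ is short, and (8) gives the first inequality in (6) with $a=3L_2\varrho^2$.

By (9), $M(h^*)\le\frac16L_3\varrho^3\|\Delta^j\|$. Using (5) and then (9) for $h^j$,
$$\langle\Delta^j,\Delta^{j+1}-\Delta^j\rangle\le\big(\tfrac16+\tfrac12+\tfrac86\big)L_3\varrho^3\|\Delta^j\|,$$
so we can take $b=2L_3\varrho^3$. Since $\alpha\ge1/2$ and $w\le\bar w\le1$, we have $\varrho^2\le G^2\bar w/J$. Therefore
$$a\sqrt J+bJ\le(3L_2G^2+2L_3G^3)\,\bar w/\sqrt J\le\epsilon .$$

**Part IV.** Recursive feasibility: The new plan starts at $x_{t+1}$. The estimate (7) also holds for $j=J$, which proves (3b) for $k\le T-2$. The defect at $k=T-1$ was zero before the update. By the choice of $T$, it is now at most
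$$L_1\bar C\bar w^\alpha\bar\rho^{T-1}\le\eta\bar w/2\le\bar e_{T-1}.$$
Later defects remain zero. For all $k$,
$$r_{k|t+1}-r_{k+1|t}\in\bar\rho^kw^\alpha\bar{\mathcal K},\qquad s_{k|t+1}+\bar\rho^kw^\alpha=s_{k+1|t}.\tag{11}$$
By convexity, $\mathcal T_{k|t+1}\subseteq\mathcal T_{k+1|t}$. Hence (3d) and (3e) are inherited.

**Part V.** Tube and cost: Condition (3d) with $k=0$ gives constraint satisfaction. Iterating the inclusion of the tubes gives the second property, since $s_{k|t}\le\bar w^\alpha/(1-\bar\rho)$. Summing the Lipschitz bound on $\ell$ with (11) gives the third. Step 4 preserves feasibility and the cost inequality. ∎

### C. Discussion

**Remark 2** (the scheme of [1]). Let $\mathcal K=C\mathbb B$, and let $\hat w$ and the constraint functions $g_j$ be Lipschitz with constants $L_w$ and $L_{g_j}$. For the ideal tube, (3d) and the lower bound in (3e) follow from
$$g_j(r_{k|t})+L_{g_j}Cs_{k|t}\le0,\qquad w_{k|t}\ge\hat w(r_{k|t})+L_wCs_{k|t}+\eta\bar w .$$
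After rescaling $s$, these are the conditions of [1, Prop. 1, Cor. 1], apart from the term $\eta\bar w$. Proposition 1 with $\delta_1=\eta\bar w$ changes $\rho$ and $\mathcal Z$ by $O(\eta)$. Thus, for smooth models, this design can be run with arbitrarily small loss, without $\kappa$ and without solving a nonconvex program after the first plan.

**Remark 3** (computation). Problem (4) separates over the stages. For $\mathcal K=C\mathbb B$, its solution is a normalized gradient step at each stage. One iteration needs at most $T$ evaluations of $f$ and $T$ products with a transposed Jacobian.

After eliminating $[h_0]_x$, the problem in (5) minimizes a quadratic function over one ellipsoid. It can be solved, with error $\varepsilon$ in the objective and the constraint, in time polynomial in the encoding length and $\log(1/\varepsilon)$ [18]. The slack in (5) permits this error and the rounding of the steps. Replacing irrational parameters by rational bounds changes only absolute constants.

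**Remark 4** (scope). The bounds on $J$ are worst-case bounds and are not tuned. For $\alpha<1$, we need (2) along sequences with small defects, and we have no analogue of Proposition 1. The constants in Assumption 2 must be supplied. The cost inequality bounds the asymptotic average cost by $O(\bar w^\alpha)$ if $V_0<\infty$, but it does not make the plans optimal.

## IV. Hardness below exponent 1/2

For rational $\alpha\in(0,1]$, let $\mathcal S_\alpha$ be the class of systems
$$x^+=Ax+F(u)+d,\qquad F(0)=0,$$
with rational coefficients and $F$ polynomial of degree at most $\max\{2,\lfloor1/\alpha\rfloor\}$. We require Assumptions 1 and 2 with exponent $\alpha$ and
$$\mathcal Z=\mathbb B,\qquad\mathcal K=C\mathbb B,\qquad\rho=\delta_0=\tfrac12,\qquad C=L_1=L_2=L_3=(n+m)^4 .$$

A controller receives the system and a constant rational bound $\hat w\le1/2$. It is *efficient* if, for rational disturbances, it computes $u_0,\dots,u_t$ in time polynomial in $t$, in $1/\hat w$, and in the encoding length of the data and the disturbances. It *achieves radius* $R=R(n,m,\hat w)$ if, whenever $R\le1$, the closed loop from $x_0=0$ satisfies $\|(x_t,u_t)\|\le R$ for all $t$ and all disturbances with $\|d_t\|\le\hat w$.

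**Theorem 3.** *Consider the class $\mathcal S_\alpha$.*

1. *If $\alpha\ge1/2$, an efficient controller achieves radius $(n+m)^c\,\hat w^\alpha$, where $c$ is an absolute constant.*
2. *If $\alpha<1/2$, there is $\alpha'\in(0,\alpha)$ such that, for every $c$, no efficient controller achieves radius $(n+m)^c\,\hat w^{\alpha'}$, unless* P = NP.

The proof uses two lemmas.

**Lemma 2.** *If each $a_i$ may be changed by at most $\varrho_i$, then the product $a_1\cdots a_l$ can be changed by any amount of modulus at most $\frac12\varrho_1\cdots\varrho_l$.*

*Proof.* For independent uniform signs $\xi_i$, let $X=\prod(a_i+\xi_i\varrho_i)-\prod a_i$. Then $\mathbb EX=0$ and $\mathbb E[X\prod\xi_i]=\prod\varrho_i$. Hence the positive and negative parts of $X$ both have mean at least $\frac12\prod\varrho_i$. The claim follows from the intermediate value theorem. ∎

We reduce from 2-colourability of 3-uniform hypergraphs, which is NP-complete [22]. Given such a hypergraph on $\nu\ge3$ vertices, define one quadratic form on $\mathbb R^\nu$ for each vertex $i$ and each edge $S$:
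$$q_i(v)=v_i^2-\frac{3\|v\|^2}{4\nu},\qquad q_S(v)=\frac{2\|v\|^2}{\nu}-\Big(\sum_{i\in S}v_i\Big)^2 .$$
There are at most $\nu^3$ forms, and each has norm at most 3.

For a number $P$ of copies, consider variables $v^j,y^j\in\mathbb R^\nu$ and $\sigma_{q,j}\in\mathbb R$, where $j\le P$ and $q$ ranges over the forms. Define
$$Q_{q,j}=q(v^j)-\sigma_{q,j}^2,\qquad \Omega=\sum_{j=1}^P\langle v^j,y^j\rangle .$$

**Lemma 3.** *(a) If $v\ne0$ and $q(v)\ge-\|v\|^2/(4\nu)$ for all forms, then the signs of $v$ are a proper 2-colouring.*

*(b) Let the hypergraph be 2-colourable, let $p<P$ be a positive integer, and let $\varrho\ge2^{-p}$. From any point with all $\|y^j\|\le1$, one can change $\Omega$ by any $\omega$ with $|\omega|\le\varrho^2$, keeping every $Q_{q,j}$ fixed, by a move of norm $O(\nu^3\varrho)$.*

*Proof.* **Part I.** Claim (a): The vertex forms give $v_i^2\ge\|v\|^2/(2\nu)$. A monochromatic edge would then give $q_S(v)\le-5\|v\|^2/(2\nu)$, a contradiction.

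**Part II.** Jumps: A proper colouring gives a unit vector $v^*$ with entries $\pm\nu^{-1/2}$ and $q(v^*)\ge1/(4\nu)$ for all forms. Put $\gamma=1/(72\nu)$. A perturbation of norm $\gamma$ changes each form by at most $9\gamma=1/(8\nu)$. Choose the sign of $v^*$ so that $\langle v^*,y^j\rangle\ge0$, and perturb it in the direction of $y^j$. This gives $\hat v^j$ with
$$\tfrac12\le\|\hat v^j\|\le2,\qquad q(\hat v^j)\ge\frac1{8\nu}\ \text{ for all }q,\qquad\langle\hat v^j,y^j\rangle\ge\gamma\|y^j\| .$$
If $\|v^j\|\le\varrho$ and $|\lambda|\ge5\sqrt\nu\varrho$, then
$$0\le q(\lambda\hat v^j)-q(v^j)\le16\lambda^2 .$$
We can therefore replace $v^j$ by $\lambda\hat v^j$ and restore each $Q_{q,j}$ by increasing $|\sigma_{q,j}|$ by at most $4|\lambda|$. We call this a *jump*. Its norm is $O(\nu^{3/2}|\lambda|)$.

**Part III.** Claim (b): We distinguish three cases.

*Some $\|v^j\|\ge\varrho$.* Move $y^j$ along $v^j$ by at most $\varrho$.

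*All $\|v^j\|<\varrho$, and some $\|y^j\|\le\varrho$.* Jump in this copy with $\lambda=5\sqrt\nu\varrho$. The new vector $v'$ satisfies $\|v'\|\ge\varrho$. The remaining correction of $\Omega$ is at most $\|v'\|\varrho+2\varrho^2$, so it suffices to move $y^j$ by at most $3\varrho$.

*All $\|v^j\|<\varrho<\|y^j\|$.* The $P>p$ norms $\|y^j\|$ lie in $(2^{-p},1]$. Two of them, say for $j=1,2$, therefore lie in $[Y,2Y]$ for some $Y>\varrho$. Let
$$\omega'=\omega+\langle v^1,y^1\rangle+\langle v^2,y^2\rangle,\qquad a_j=\langle\hat v^j,y^j\rangle,\qquad\Lambda=25\sqrt\nu\varrho Y .$$
Then $|\omega'|\le5\varrho Y$ and $a_j\in[\gamma Y,4Y]$. Jump in both copies, with
$$\lambda_1=\Lambda/a_1,\qquad\lambda_2=(\omega'-\Lambda)/a_2 .$$
Both moduli lie in $[5\sqrt\nu\varrho,\ 30\sqrt\nu\varrho/\gamma]$, and $\Omega$ changes by exactly $\omega$. ∎

*Proof of Theorem 3.* For claim 1, apply Theorem 2 with $\eta=1/2$, $\bar w=2\hat w$ and the initial plan $r_{k|0}=0$, $w_{k|0}=\bar w$, without step 4. The tube radius is $O((n+m)^{20}\hat w^\alpha)$, and the plan is feasible whenever this radius is at most one. Efficiency follows from Remark 3.

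For claim 2, we build a system in which very small and very large errors are easy to correct. In an intermediate range, one unstable state can be corrected only through $\Omega$.

**Part I.** Construction: Put
$$l=\lfloor1/\alpha\rfloor,\qquad\chi=\alpha(l+1)-1,\qquad\zeta=\frac{1-2\alpha}4,\qquad\beta=\frac{\chi\zeta}{2(l+1)},\qquad\alpha'=\alpha-\frac\beta2 .$$
Then $l\ge2$, $0<\chi\le\alpha$ and $0<\beta\le\alpha\zeta/6$. For a large integer $p$, let
$$P=p+2,\qquad\hat w=\tau=2^{-p},\qquad\delta_+=\tau^{1-\zeta},\qquad\delta_-=\tau^{1+\zeta}.$$

A *chain* with entry $\phi$ and actuators $\psi_1,\dots,\psi_P$ consists of $P$ states with dynamics
$$\xi_1^+=\phi+\psi_1,\qquad\xi_{i+1}^+=2\xi_i+\psi_{i+1}.$$
Without disturbances, $\xi_P(t+P)=2^{P-1}\phi(t)+\sum_i2^{P-i}\psi_i(t+i-1)$. Hence, if $|\xi_P|\le1$ and $|\psi_i|\le\bar\psi$ at all times, then
$$|\phi(t)|\le2\bar\psi+\tau .\tag{12}$$

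A *booster* is a product $b_0b_1\cdots b_{l-1}$ of new inputs. It comes with its own chain, whose entry is $\delta_+^\chi b_0$ and whose actuators are products of two new inputs each.

The inputs of the system include the variables of Lemma 3. There is one distinguished state,
$$x_\circ^+=2x_\circ+\delta_+^{1-2\alpha}\Omega+\delta_-^{1-\alpha}a+\text{booster}.\tag{13}$$
For each pair $(q,j)$ there is a *test chain* with entry $Q_{q,j}$. Each of its actuators has the form $\delta_+^{1-\alpha}a+\text{booster}$. Every occurrence of $a$ and of a booster uses new inputs.

The system has the required form, with $\|A\|\le2$, degree $l$ and $n+m=O(\nu^3P^3)$. We take $p$ divisible by a suitable integer depending on $\alpha$, so that all coefficients are rational.

**Part II.** Stabilizability: Suppose that the hypergraph is 2-colourable. We show that any coordinate of $F$ can be changed by any $|\omega|\le1$, with the other coordinates fixed. Write $\varrho=|\omega|^\alpha$.

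- *Coordinates of a booster chain.* Lemma 2 gives a move of norm $O(\sqrt{|\omega|})=O(\varrho)$.
- *Test chains with $|\omega|\le\delta_+$, and (13) with $|\omega|\le\delta_-$.* Move the input $a$ by at most $\varrho$.
- *Test chains and (13) with $|\omega|>\delta_+$.* By Lemma 2, it suffices to move $b_1,\dots,b_{l-1}$ by at most $\varrho$ and $b_0$ by at most $2|\omega|/\varrho^{l-1}=2|\omega|^{2\alpha-\chi}\le2\varrho$. The entry of the booster chain then changes by at most $2\delta_+^\chi|\omega|^{2\alpha-\chi}\le2\varrho^2$. Its first actuator cancels this with a move of norm $O(\varrho)$.
- *Coordinate (13) with $\delta_-<|\omega|\le\delta_+$.* Here $\varrho\ge\tau$ and $|\omega|/\delta_+^{1-2\alpha}\le\varrho^2$. Lemma 3(b) gives a move of norm $O(\nu^3\varrho)$.

Let $\|u\|\le1$ and $\|d\|\le1/2$. Treat (13) first and then the other coordinates. This gives $u'$ with
$$F(u')=F(u)-Ad,\qquad\|u'-u\|=O\big((\nu^3+n)\|d\|^\alpha\big).$$
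Thus (2) holds with $h_k=0$ for $k\ge1$, whatever the defects are. Each coordinate of $F$ has $O(n+m)$ monomials with bounded coefficients, and $n\ge\nu P^2$. Hence the system belongs to $\mathcal S_\alpha$ once $p$ exceeds a constant depending on $\alpha$.

**Part III.** A safe input contains a colouring: Let the disturbance add $\tau$ to $x_\circ$ at every step and vanish elsewhere. Suppose that $\|(x_t,u_t)\|\le R:=\tau^{\alpha-\beta}$ for all $t$. The following estimates hold once $p$ exceeds a constant depending on $\alpha$.

By (12), every booster satisfies $\delta_+^\chi|b_0|\le2R^2+\tau\le3R^2$. Its value is therefore at most
$$3R^{l+1}\delta_+^{-\chi}=3\tau^{1+\chi\zeta/2}\le\tau/8 .$$
The linear actuators are bounded by
$$\delta_-^{1-\alpha}R=\tau^{1+\zeta(1-\alpha)-\beta}\le\tau/8,\qquad\delta_+^{1-\alpha}R=\delta_+\tau^{\alpha\zeta-\beta}\le\delta_+/8 .$$
Applying (12) to the test chains gives $|Q_{q,j}|\le\delta_+$. At all times we thus have
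$$q(v^j)\ge-\delta_+\quad\text{for all }q,j.\tag{14}$$

If $\delta_+^{1-2\alpha}|\Omega|\le\tau/4$ for all $t<P$, then $x_\circ^+\ge2x_\circ+\tau/2$ at these times. This gives $x_\circ(P)\ge(2^P-1)\tau/2>1$, a contradiction. Since $|\Omega|\le PR\max_j\|v^j\|$, there are $t<P$ and $j$ with
$$\|v^j\|\ge\frac{\tau^{\alpha+\zeta(1-2\alpha)+\beta}}{4P}\ge\tau^{\alpha+\zeta}.$$
Because $2\alpha=1-4\zeta$, this gives $\|v^j\|^2\ge\tau^{-\zeta}\delta_+$. If $\tau^{-\zeta}\ge4\nu$, then (14) and Lemma 3(a) show that the signs of $v^j$ are a proper colouring.

**Part IV.** Reduction: Given $c$, choose $p=O(\log\nu)$ so large that all conditions above hold and $(n+m)^c\le\tau^{-\beta/2}$. Then
$$(n+m)^c\,\hat w^{\alpha'}\le R\le1,$$
and both the size of the system and $1/\hat w$ are polynomial in $\nu$.

Simulate the supposed controller for $P$ steps under the disturbance of Part III, and stop it if it exceeds its time bound. Accept if the signs of some $v^j$ are a proper colouring. By Parts II and III, this accepts every 2-colourable hypergraph. It accepts no other, so P = NP. ∎

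**Remark 5.** The obstruction is purely computational. On the systems above, choosing $u_t$ as in Part II with $F(u_t)=-Ax_t$ achieves radius $C\hat w^\alpha$. The disturbance in the proof is constant and may be announced in advance. Theorem 3 is a worst-case statement, so structured systems with smaller exponents may still be tractable.

## V. Case study: unicycle

Consider the model
$$p^+=p+v\begin{pmatrix}\cos\theta\\ \sin\theta\end{pmatrix},\qquad\theta^+=\theta+\omega,$$
with state $(p,\theta)\in\mathbb R^3$ and input $(v,\omega)$. Let $\mathcal Z$ be compact, contain the origin in its interior, and imply $|v|\le\bar v$. Assumption 1 clearly holds.

**Proposition 2.** *The unicycle satisfies Assumption 2 with $\alpha=1/2$, and with no larger exponent. Any controller that keeps $\|(x_t,u_t)\|\le R$ under all disturbances $\|d_t\|\le\hat w$ has $R\ge\sqrt{2\hat w}$.*

*Proof.* **Part I.** Response: We remove an error $d$ in two steps. Let $\theta_0'$ be the perturbed initial heading. The inputs $\omega_0,\omega_1$ let us choose the next heading $\theta_1'$ freely and restore the one after it.

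The position error normal to the heading $\theta_0'$ is removed by changing $v_1\sin(\theta_1-\theta_0')$ by an amount of at most $(1+\bar v)\|d\|$. If the sine has modulus at least $1/2$, we change only $v_1$. Otherwise, we apply Lemma 2 to $v_1$ and the sine, with ranges $\varrho=\sqrt{2(1+\bar v)\|d\|}$. For $\|d\|\le\delta_0:=1/(32(1+\bar v))$ we have $\varrho\le1/4$, and the heading changes by at most $2\varrho$.

The tangential error is then $O(\sqrt{\|d\|})$ and is removed through $v_0$. The construction does not depend on the defects.

**Part II.** Lower bounds: The model changes $p_2$ by at most $|v\theta|\le\|(x,u)\|^2/2$ per step. At rest, a response satisfying (2) therefore changes $p_2$ by $O(\|d\|^{2\alpha})$ in total. For $\alpha>1/2$, this cannot remove a small lateral error. Likewise, a constant lateral disturbance $\hat w$ makes $p_2$ unbounded unless $R^2/2\ge\hat w$. ∎

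The same argument rules out the hypothesis of Proposition 1, so the assumption of [1] fails for this system. Theorem 2 nevertheless gives robust constraint satisfaction along every feasible plan, including plans that stop or reverse. For small disturbances, its tube has the order $\sqrt{\hat w}$, which no controller can improve at standstill. The algorithm uses no knowledge of the manoeuvre in Part I.

## VI. Conclusion

We have determined, in terms of the Hölder exponent, when the existence of a stabilizing response suffices for efficient robust MPC of smooth systems from a feasible initial plan. At exponent 1, gradient steps retain the ideal tube with arbitrarily small loss. Down to exponent 1/2, trust-region steps retain its order. Below 1/2, retaining the order is NP-hard in the worst case. It remains open to find the best factor in Theorem 2, and to decide whether stabilizability along exact trajectories suffices at exponent 1/2.

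## References

[1] J. Köhler, R. Soloperto, M. A. Müller, and F. Allgöwer, "A computationally efficient robust model predictive control framework for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 66, 2021. Numbering refers to the extended version, arXiv:1910.12081.

[2] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[3] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] A. Sasfi, M. N. Zeilinger, and J. Köhler, "Robust adaptive MPC using control contraction metrics," *Automatica*, vol. 155, 2023.

[5] "A tight tube MPC framework via robust control contraction metrics without online geodesics," arXiv:2612.14738, 2026.

[6] J. Sun and H. Xue, "Contraction-tightened tube-free robust predictive safety filter," arXiv:2612.08450, 2026.

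[7] A. P. Leeman, J. Köhler, A. Zanelli, S. Bennani, and M. N. Zeilinger, "Robust nonlinear optimal control via system level synthesis," *IEEE Trans. Autom. Control*, 2025.

[8] M. Diehl, H. G. Bock, and J. P. Schlöder, "A real-time iteration scheme for nonlinear optimization in optimal feedback control," *SIAM J. Control Optim.*, vol. 43, 2005.

[9] T. Ohtsuka, "A continuation/GMRES method for fast computation of nonlinear receding horizon control," *Automatica*, vol. 40, 2004.

[10] D. Liao-McPherson, M. M. Nicotra, and I. Kolmanovsky, "Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction," *Automatica*, vol. 117, 2020.

[11] T. Westenbroek, M. Simchowitz, M. I. Jordan, and S. S. Sastry, "On the stability of nonlinear receding horizon control: A geometric perspective," arXiv:2103.15010, 2021.

[12] E. F. P. Krendelsberger et al., "Model predictive control: Systematic design tailored to nonholonomic systems," arXiv:2610.29728, 2026.

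[13] H. J. Sussmann, "A continuation method for nonholonomic path-finding problems," in *Proc. IEEE Conf. Decision and Control*, 1993.

[14] Y. Chitour, "A continuation method for motion-planning problems," *ESAIM Control Optim. Calc. Var.*, vol. 12, 2006.

[15] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[16] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[17] J. J. Moré and D. C. Sorensen, "Computing a trust region step," *SIAM J. Sci. Stat. Comput.*, vol. 4, 1983.

[18] D. Bienstock, "A note on polynomial solvability of the CDT problem," *SIAM J. Optim.*, vol. 26, 2016.

[19] H. Frankowska and M. Quincampoix, "Hölder metric regularity of set-valued maps," *Math. Program.*, vol. 132, 2012.

[20] K. G. Murty and S. N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Math. Program.*, vol. 39, 1987.

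[21] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, 2000.

[22] L. Lovász, "Coverings and colorings of hypergraphs," in *Proc. 4th Southeastern Conf. Combinatorics, Graph Theory, and Computing*, 1973.
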